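\documentclass[a4paper]{article}

\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{framed}
\usepackage{hyperref}

\newcommand{\LTL}{\mathbf{LTL}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\enc}{\mathrm{enc}}
\newcommand{\Opt}{\mathrm{Opt}}
\newcommand{\qm}{\mathord{?}}
\newcommand{\set}[1]{\left\{ #1 \right\}}
\newcommand{\sep}[1]{\langle #1 \rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{open}{Open problem}

\begin{document}

\title{The Fine-Grained Complexity of Learning Linear Temporal Formulas
with Eventually and Conjunction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we study how fast a minimal formula can be learned from examples in the fragment of
linear temporal logic with the eventually operator and conjunctions.
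For all fixed $p,q \ge 1$, given $p$ positive and $q$ negative words of length at most $\ell$ over
three letters, time $O(\ell^{p+q})$ suffices, and we prove that the exponent cannot be lowered
under the Strong Exponential Time Hypothesis.
The same holds for the shortest subword problem of Fijalkow and Lagarde over two letters.
With two positive words and unboundedly many negative words, we show that under the Exponential
Time Hypothesis an algorithm polynomial in the number of words must be doubly exponential in $\ell$.
\end{abstract}

\section{Introduction}

This paper is about the running time needed to learn a formula of Linear Temporal Logic ($\LTL$):
we are given positive and negative words, and we want a smallest formula which holds on the former
and fails on the latter.

The complexity of this task was first examined by Fijalkow and Lagarde~\cite{FL21}.
One of their three fragments is $\LTL(\F,\wedge)$, whose formulas state that some sequences of
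events occur in order. They link it to the \emph{shortest subword problem}, which asks for a
shortest word that is a subword of every positive word and of no negative word.
They solve this problem by dynamic programming: for $n$ positive and $n$ negative words of length
$\ell$, the dominant term of the running time is $\min\set{2^\ell,\ell^{2n}}$.
This yields exact learning algorithms when there is a single positive or a single negative word.

\vskip1em
Later work has located the boundary of polynomial time.
Mascle, Fijalkow, and Lagarde~\cite{MFL23} classified the negation-free fragments without until,
and proved that learning $\LTL(\F,\wedge)$ is $\NP$-complete over three letters;
see~\cite{BNR24} for further operators and logics.
The existence of separating queries in closely related languages, with bounded or unbounded numbers
of examples, is classified in~\cite{FKR23,RWZ26}, and $\NP$-hardness results for subword problems
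with negative words go back to~\cite{Mid93,Fra96}.

Finer bounds are known for the longest common subword of $m$ words.
This problem is $\mathsf{W}[1]$-hard in $m$ over a fixed alphabet~(\cite{Pie03}).
Under the Strong Exponential Time Hypothesis (SETH) it cannot be solved in time
$O(\ell^{m-\varepsilon})$ over an alphabet of size $O(m)$~(\cite{ABV15}), nor over two letters when
$m=2$~(\cite{BK15}).

\vskip1em
These results do not say whether the algorithm of~\cite{FL21} can be improved, and there is a reason
to expect that it can: a shortest word which is a subword of \emph{exactly one} of two given words
can be found in linear time~(\cite{Heb91} for two letters, \cite{GKK21} in general).
We show that under SETH this speed-up disappears once we prescribe which of the two words is
positive, and that every further word, positive or negative, costs another factor $\ell$.

\vskip1em
\textbf{Our contributions.}
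We write $p$ and $q$ for the numbers of positive and negative words.
\begin{itemize}
\item In Section~\ref{sec:subword} we study the shortest subword problem.
For all fixed $p,q \ge 1$ and $\varepsilon>0$, we show that under SETH it has no
$O(\ell^{p+q-\varepsilon})$ time algorithm, even over two letters.
\item In Section~\ref{sec:few} we study $\LTL(\F,\wedge)$ with few words over three letters.
For all fixed $p,q \ge 1$ we obtain an exact $O(\ell^{p+q})$ time algorithm, and we show that its
exponent is optimal under SETH.
\item In Section~\ref{sec:short} we study $\LTL(\F,\wedge)$ with short words.
We show that with two positive words over three letters the problem is $\NP$-hard for words of
logarithmic length. Under the Exponential Time Hypothesis (ETH), the second positive word
therefore turns the dependence $2^\ell$ into $2^{2^{\Theta(\ell)}}$.
\end{itemize}
The alphabets cannot be made smaller, since $\LTL(\F,\wedge)$ degenerates over two
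letters~(\cite{FL21}) and the subword problem over one.
Section~\ref{sec:conclusions} discusses other fragments and open problems.

\section{Preliminaries}

We write $w \preceq v$ if $w$ is a subword of $v$, meaning that $w$ is obtained from $v$ by erasing
letters. The \emph{greedy embedding} of $w$ from some point of $v$ maps each letter of $w$ in turn
to its first available occurrence. No embedding from that point ends earlier, and starting later
never makes the greedy embedding end earlier.
A word is \emph{non-repeating} if it has no two equal consecutive letters.
We write $|w|_b$ for the number of occurrences of $b$ in $w$.

The formulas of $\LTL(\F,\wedge)$ over an alphabet $\Sigma$ are built from letters using $\wedge$
and $\F$. A non-empty word satisfies a letter if it starts with it, and satisfies $\F\phi$ if one of
its non-empty suffixes, possibly the word itself, satisfies $\phi$.
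The size of a formula is the number of nodes in its syntactic tree.

\paragraph*{The two problems.}
A \emph{sample} consists of $p \ge 1$ positive and $q \ge 1$ negative non-empty words, of length at
most $\ell$. The $\LTL(\F,\wedge)$ learning problem is:
\begin{framed}
\begin{tabular}{ll}
\textbf{INPUT}: & a sample and $k \in \mathbb{N}$,\\
\textbf{QUESTION}: & is some formula of size at most $k$ satisfied by\\
& all positive words and by no negative word?
\end{tabular}
\end{framed}
Such a formula is called separating.
A word is \emph{separating} if it is a subword of all positive words and of no negative word.
The shortest subword problem has the same input, and asks whether there is a separating word of
length at most $k$.

\paragraph*{Hypotheses.}
ETH states that 3-SAT with $\nu$ variables cannot be solved in time $2^{o(\nu)}$.
SETH states that for every $\delta>0$ there is a clause width for which satisfiability cannot be
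solved in time $O(2^{(1-\delta)\nu})$~(\cite{IP01,IPZ01}).
We work in the word RAM model, and all our reductions are deterministic.

\paragraph*{Minimal formulas.}
Let $W$ be a finite set of non-empty non-repeating words, and let $\|W\|$ be the number of distinct
non-empty prefixes of words of $W$.
Let $x$ be a letter or the empty word, with $x$ and $W$ not both empty.
A word has the \emph{property} $(x,W)$ if it starts with $x$ and has all words of $W$ as subwords.
The \emph{cost} of $(x,W)$ is $3\|W\|+1$ if $x$ is a letter, and $3\|W\|-1$ otherwise.
The next lemma is a quantitative form of~\cite[Lemmas 2 and 3]{FL21}.

\begin{lemma}\label{lem:formulas}
Every property is defined by a formula whose size is its cost.
Every satisfiable formula defines a property whose cost is at most its size.
\end{lemma}

\begin{proof}
Arrange the non-empty prefixes of words of $W$ in a forest.
Translate a node with last letter $y$ into $\F(y \wedge \phi_1 \wedge \dots \wedge \phi_s)$, where
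$\phi_1,\dots,\phi_s$ translate its children, and take the conjunction over all roots.
This uses $\|W\|$ letters, $\|W\|$ operators $\F$, and $\|W\|-1$ conjunctions.
If $x$ is a letter we add it as a conjunct, or take the formula $x$ when $W$ is empty.

We prove the second claim by induction. The letter $x$ defines $(x,\emptyset)$, of cost $1$.
For a conjunction we take the union of the two sets, and the initial letter if there is one
(two initial letters must agree, by satisfiability). The cost is at most the sum of the two costs
plus $1$.
Consider $\F\psi$ where $\psi$ defines $(x,W)$. If $x$ is empty then $\F\psi$ is equivalent to
$\psi$. Otherwise $\F\psi$ holds if and only if $\psi$ holds at the first occurrence of $x$.
This is the property with no initial letter whose set $W'$ consists of $x$, the words of $W$
starting with $x$, and $xw$ for the other $w \in W$.
Since $\|W'\| \le \|W\|+1$, the cost grows by at most $1$.
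\end{proof}

We call $W$ a \emph{separating set} if every positive word has all words of $W$ as subwords, and no
negative word does.
Suppose that all words of the sample start with the letter $c$. Then an initial letter is useless,
so \emph{the minimal size of a separating formula is the minimum of $3\|W\|-1$ over separating sets}.
We may further assume that no word of $W$ starts with $c$: erasing initial $c$'s (and discarding the
empty word) keeps $W$ separating and does not increase $\|W\|$.

\section{The shortest subword problem}
\label{sec:subword}

The algorithm of~\cite[Lemma 5]{FL21} explores tuples with one position in each word.
For fixed $p$, $q$, and $\Sigma$, this takes time $O(\ell^{p+q})$.

\subsection*{Hardness results}

\begin{theorem}\label{thm:subword}
Let $p,q \ge 1$ and $\varepsilon>0$. Unless SETH fails, the shortest subword problem with $p$
positive and $q$ negative words over $\set{a,b}$ cannot be solved in time
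$O(\ell^{p+q-\varepsilon})$.
\end{theorem}

For $p=q=1$, the theorem says that under SETH one cannot test in time $O(\ell^{2-\varepsilon})$
whether the subwords of length at most $k$ of one binary word are included in those of another.
Equality of these two sets is Simon's congruence, which is testable in linear
time~(\cite{Heb91,GKK21}).

We let $m=p+q$ and reduce from the \emph{$m$-partite set cover} problem: given proper subsets
$S_{i,\xi}$ of $[1,d]$ for $i \in [1,m]$ and $\xi \in [0,N-1]$, are there $\xi_1,\dots,\xi_m$ such
that $S_{1,\xi_1} \cup \dots \cup S_{m,\xi_m} = [1,d]$? Such a choice is called a cover.

\begin{lemma}[\cite{Wil05,PW10}]\label{lem:cover}
Let $m \ge 2$ and $\varepsilon>0$. Unless SETH fails, $m$-partite set cover cannot be solved in time
$N^{m-\varepsilon} \cdot d^{O(1)}$.
\end{lemma}

Indeed, given a formula with $\nu$ variables and $d$ clauses, split the variables into $m$ groups and
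let $S_{i,\xi}$ be the set of clauses satisfied by the $\xi$-th assignment of group $i$, so that
$N = 2^{\lceil \nu/m \rceil}$. If some set is not proper the formula is satisfiable.

\paragraph*{Two settings.}
Formulas only speak of non-repeating subwords, so we carry out the reduction in two settings at once.
\begin{itemize}
\item In the \emph{binary} setting the alphabet is $\set{a,b}$ and every word is \emph{admissible}.
We let $\lambda=1$, and $h$, $\pi$, and $\enc$ are the identity.
\item In the \emph{ternary} setting the alphabet is $\set{a,b,c}$ and the admissible words are the
non-repeating ones. We let $\lambda=2$. The morphism $h$ maps $a$ to $ac$ and $b$ to $bc$, the
morphism $\pi$ erases $c$, and $\enc(x) = c\,h(x)$.
\end{itemize}
In both settings, for $x \in \set{a,b}^*$ the word $h(x)$ is admissible, has length $\lambda|x|$,
and satisfies $\pi(h(x))=x$. Moreover, for every admissible $w$,
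\begin{equation}\label{eq:enc}
w \preceq \enc(x) \quad\text{if and only if}\quad \pi(w) \preceq x .
\end{equation}
From left to right, apply $\pi$. From right to left, $w$ has no factor $cc$, so
$w \preceq \enc(\pi(w)) \preceq \enc(x)$.

\begin{proposition}\label{prop:reduction}
In both settings, given $p,q \ge 1$ and an instance of $m$-partite set cover, we can construct in
time $N \cdot (md)^{O(1)}$ a sample with $p$ positive and $q$ negative words and an integer
$K \ge 1$ such that:
\begin{enumerate}
\item if there is a cover, then there is a separating word of the form $h(x)$ of length $K$;
\item if there is an admissible separating word of length at most $K$, then there is a cover.
\end{enumerate}
In the ternary setting all words of the sample start with $c$.
\end{proposition}

Here is the plan. Each of the $m$ words lists one family of sets.
The last negative word also forces a short separating word to be a sequence of \emph{rounds}.
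A round distributes the elements of $[1,d]$ among the $m$ words.
Each of the first $m-1$ words loses one unit if it receives an element outside its current set, and
the last word never receives one.
The number of rounds exceeds the total allowed loss by one, so some round exhibits a cover.

Choosing when each word loses brings the words into different relative positions, but this only
gives $m-1$ degrees of freedom. The last one comes from the length of the separating word: spending
extra letters at either end shifts the positive words.
We make this shift so valuable that spending a letter on a malformed round never pays.
Sliding lists of gadgets along each other by means of padding is an idea
of~\cite{BI15,ABV15,BK15}.

\subsection*{Templates}

We first show how a negative word can impose a syntax.
We define \emph{separators}: $\sep{a}=ba$ and $\sep{b}=ab$ in the binary setting, and
$\sep{a}=\sep{b}=abac$ in the ternary setting.
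Each $\sep{x}$ contains all letters, and its last letter, which is the last letter of $h(x)$,
occurs in it only once. (Such words are the arches of~\cite{Heb91}.)

\begin{lemma}\label{lem:glue}
Let $V = B_1 \sep{x_1} B_2 \cdots \sep{x_{s-1}} B_s$.
\begin{enumerate}
\item If $w \not\preceq V$, then $w = z_1 \cdots z_s$ with $z_r \not\preceq B_r$ for all $r$.
\item If $z_r \not\preceq B_r$ for all $r$, and $z_r$ and $\sep{x_r}$ have the same last letter for
all $r<s$, then $z_1 \cdots z_s \not\preceq V$.
\end{enumerate}
\end{lemma}

\begin{proof}
By induction it is enough to treat $s=2$.
For the first item, let $z_1$ be the shortest prefix of $w$ which is not a subword of $B_1$.
Then $z_1 \preceq B_1\sep{x_1}$, so the rest of $w$ is not a subword of $B_2$.
For the second item, an embedding of $z_1z_2$ must map the last letter of $z_1$ beyond $B_1$, hence
to the last position of $\sep{x_1}$ or later. It would then embed $z_2$ in $B_2$.
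\end{proof}

A \emph{template} is a word over the four symbols $a$, $b$, $\qm$, and $\star$.
Each symbol $s$ has one or two \emph{expansions}, a \emph{weight} (the length of its shortest
expansion), and a gadget $\Gamma(s)$.
\[
\begin{array}{c|c|c|c|c}
s & \text{expansions} & \text{weight} & \text{binary } \Gamma(s) & \text{ternary } \Gamma(s)\\
\hline
a & a & 1 & b & bcab\\
b & b & 1 & a & acba\\
\qm & ab,\ bb & 2 & baa & caba \cdot abac \cdot acba\\
\star & bb,\ aab & 2 & abaa & cacab \cdot abac \cdot cacab
\end{array}
\]
An expansion of a template $\tau = s_1 \cdots s_n$ is obtained by expanding each symbol.
We set $\sep{\qm}=\sep{\star}=\sep{b}$ and
\[
E(\tau) = \Gamma(s_1) \sep{s_1} \Gamma(s_2) \cdots \sep{s_{n-1}} \Gamma(s_n).
\]

\begin{lemma}\label{lem:template}
If $x$ is an expansion of $\tau$ then $h(x) \not\preceq E(\tau)$.
Conversely, every admissible $w \not\preceq E(\tau)$ can be written $z_1 \cdots z_n$ so that for all
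$r$ the \emph{excess} $e_r = |z_r| - \lambda \cdot \mathrm{weight}(s_r)$ is non-negative, and:
\begin{itemize}
\item if $s_r \neq \star$ and $e_r=0$, then $z_r = h(x)$ for an expansion $x$ of $s_r$;
\item if $s_r = \star$, then $|z_r|_b \ge 2 - e_r/\lambda$.
\end{itemize}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:glue} it is enough to consider a single symbol.

In the binary setting, the symbols $a$ and $b$ are clear.
Among the words of length at most $2$, the word $baa$ misses exactly $ab$ and $bb$.
The word $abaa$ misses $bb$ and $aab$, and contains $a,b,aa,ab,ba,aaa$.
So $z \not\preceq abaa$ implies $|z| \ge 2$ and $|z|+|z|_b \ge 4$, which is the claim for $\star$.

In the ternary setting, among the non-repeating words of length at most $2$, the word $bcab$ misses
exactly $ac$, the word $acba$ exactly $bc$, and the word $caba$ exactly $ac$ and $bc$.
This settles $a$ and $b$, and also $\qm$ by Lemma~\ref{lem:glue}.
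The word $cacab$ misses $bc$ and $acac$, and contains $a,b,c,ac,ca,aca,cac$.
So a non-repeating $z \not\preceq cacab$ satisfies $|z| \ge 2$ and $|z|+2|z|_b \ge 4$.
By Lemma~\ref{lem:glue}, $\Gamma(\star)$ misses $h(bb)$ and $h(aab)$, and every non-repeating word
$z$ that it misses satisfies $|z| \ge 4$ and $|z|+2|z|_b \ge 8$, which is the claim for $\star$.
\end{proof}

\subsection*{Rounds and cells}

All words in this subsection are over $\set{a,b}$.
A \emph{table} $\beta$ is an array of letters with rows $1,\dots,d$ and columns $0,\dots,m$, such
that column $0$ contains only $a$ and column $m$ only $b$.
A row \emph{names} $i \in [1,m]$ if it has $a$ in column $i-1$ and $b$ in column $i$.
We say that $\beta$ is \emph{valid for $(i,S)$} if no row $t \notin S$ names $i$.
Every row names at least one index, so:
\begin{equation}\label{eq:valid}
\text{if $\beta$ is valid for $(1,S_1),\dots,(m,S_m)$, then } S_1 \cup \dots \cup S_m = [1,d].
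\end{equation}
For $g : [1,d] \to [1,m]$, we let $\beta^g$ be the table whose row $t$ is $a^{g(t)} b^{m+1-g(t)}$.
This row names only $g(t)$.

Let $R=d(m+1) \ge 3$, $Y=R(4R+1)$, and $Z=3Y+2$.
Reading a table row by row as $\beta_1 \cdots \beta_R$, we define
\[
y(\beta) = \prod_{r=1}^{R} a^{2R} \beta_r\, b^{2R},
\qquad
z(\beta) = y(\beta)\, a^{2Y} ba .
\]
These words have lengths $Y$ and $Z$. We call $z(\beta)$ a \emph{round}.

The next lemma shows that a greedy embedding can run a counter.
(Greedy embeddings in binary words are also made to compute in~\cite{Loh26}, in the context of
compressed words.)
A \emph{counter} is a function $f : [1,R] \times \mathbb{Z} \times \set{a,b} \to \set{0,1}$.
Its values on $\beta$ are $\gamma_0=0$ and $\gamma_r = \gamma_{r-1} + f(r,\gamma_{r-1},\beta_r)$.
A \emph{pair} is one of the words $ab$ and $ba$.

\begin{lemma}\label{lem:counter}
For every counter and $\theta \in [1,R]$ there is a concatenation $A$ of $Y-2\theta+1$ pairs,
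starting with $ab$, such that for all tables $\beta$ we have $y(\beta) \preceq A$ if and only if
$\gamma_R \ge \theta$.
\end{lemma}

\begin{proof}
Consider the greedy embedding of a word in a sequence of pairs $P_1P_2\cdots$.
The first letter lands in $P_1$. If a letter $x$ lands in $P_j$ and is followed by $x'$, then $x'$
lands in $P_j$ if $xx'=P_j$, which we call a \emph{stall}, and in $P_{j+1}$ otherwise.
So the $n$-th letter lands in $P_{n-s}$, where $s$ is the number of stalls so far.

We define $P_1,\dots,P_Y$. For $r \in [1,R]$ let $o=(r-1)(4R+1)$, and set:
\begin{itemize}
\item $P_{o+1}=ab$;
\item for $\gamma \in [0,R-1]$, $P_{o+2R+1-2\gamma}=ab$ if and only if $f(r,\gamma,a)=1$, and
$P_{o+2R-2\gamma}=ab$ if and only if $f(r,\gamma,b)=1$;
\item for $s \in [0,2R-1]$, $P_{o+4R+1-s}=ba$ if and only if $s$ is odd.
\end{itemize}
Each index in $[o+1,o+4R+1]$ is used exactly once.

We claim that $2\gamma_{r-1}$ stalls have occurred once the first letter of the $r$-th factor of
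$y(\beta)$ has landed. This holds for $r=1$. Assume it for $r$, and let
$\delta = \gamma_r-\gamma_{r-1}$. A stall requires a change of letter.
The last $a$ of the factor has position $o+2R+1$ in $y(\beta)$ if $\beta_r=a$, and $o+2R$ otherwise.
By the second item it is followed by a stall if and only if $\delta=1$.
The last $b$ of the factor then lands in $P_{o+4R+1-s}$ with $s=2\gamma_{r-1}+\delta$.
If $r<R$, by the third item it is followed by a stall if and only if $\delta=1$.
This proves the claim.

Hence the last letter of $y(\beta)$ lands in $P_{Y-s}$ with $s \in \set{2\gamma_R-1,2\gamma_R}$.
We have $Y-s \le Y-2\theta+1$ if and only if $\gamma_R \ge \theta$, so we take
$A=P_1 \cdots P_{Y-2\theta+1}$.
\end{proof}

\begin{lemma}\label{lem:cell}
For $i \in [1,m-1]$ and $S \subsetneq [1,d]$ we can construct in time $(md)^{O(1)}$ a word, called
the \emph{cell} of $(i,S)$, with the following properties.
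It starts and ends with $a$, contains $b$, and has exactly $4Y$ occurrences of $a$.
If it is followed by any cell, then the greedy embedding of a round $z(\beta)$ from its beginning
ends exactly at the end of a cell, and advances by the following number of cells:
\[
\begin{array}{c|c|c}
& \beta \text{ valid for } (i,S) & \beta \text{ not valid for } (i,S)\\
\hline
i \le p & 1 & 2\\
i > p & 2 & 1
\end{array}
\]
\end{lemma}

\begin{proof}
Let $t_1 < \dots < t_s$ be the elements of $[1,d] \setminus S$.
We define a counter $f$ which increments only in the following two cases, for $j \in [1,s]$:
it has value $j-1$ and reads $b$ in row $t_j$, column $i-1$; or it has value $j-1$ and reads $a$ in
row $t_j$, column $i$.
If the counter enters row $t_j$ with value $j-1$, then it leaves with value $j$, unless the row names
$i$, in which case it stays at $j-1$ forever.
So $\gamma_R \ge s$ if and only if $\beta$ is valid for $(i,S)$.

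For $i \le p$ we apply Lemma~\ref{lem:counter} to $f$ and $\theta=s$, and obtain $A$ such that
$y(\beta) \preceq A$ if and only if $\beta$ is valid.
For $i>p$ we use the counter $f'(r,\gamma,x) = 1-f(r,r-1-\gamma,x)$, whose values are $r-\gamma_r$,
and $\theta=R-s+1$. Then $y(\beta) \preceq A$ if and only if $\beta$ is not valid.
In both cases $A$ has between $Y/2$ and $Y$ pairs.

The cell is $A\,a^n\,ba$, with $n$ chosen so that it has $4Y$ occurrences of $a$.
The occurrences numbered $Y+1$ to $4Y-1$ belong to the factor $a^n$.

Suppose that $y(\beta) \preceq A$. Then the embedding of $y(\beta)a^{2Y}$ ends on an occurrence of
$a$ numbered between $2Y$ and $3Y$, hence in $a^n$, and $ba$ takes it to the end of the cell.

Suppose that $y(\beta) \not\preceq A$, and let $A'a^{n'}ba$ be the next cell.
Since $y(\beta)$ ends with $b$, its embedding ends on the last $b$ of the first cell or later.
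Since $AA'$ has at least $Y$ pairs, it ends no later than the end of $A'$.
The embedding of $y(\beta)a^{2Y}$ thus ends on an occurrence of $a$ in the second cell numbered
between $2Y-1$ and $3Y$, and $ba$ takes it to the end of that cell.
\end{proof}

\subsection*{The reduction}

We let
\[
C = 6mZ, \qquad H = 4YC,
\]
so that $C$ cells contain $H$ occurrences of $a$.
By repeating fewer than $pC$ sets in each family we ensure that $N \equiv 1 \pmod{pC}$.
The number of rounds will be
\[
T=(m-1)N+1 .
\]

For $i \in [1,m-1]$, \emph{tape} $i$ is the infinite periodic concatenation of the cells of
$(i,S_{i,0}),\dots,(i,S_{i,N-1})$.
We write $\Theta_i[n]$ for its first $n$ cells and call the point just after them \emph{boundary} $n$.
The cell starting at boundary $n$ is that of $S_{i,n \bmod N}$.

For $j \in [0,T-1]$, let $\tau_j$ be the template whose expansions are the rounds $z(\beta)$ with
$\beta$ valid for $(m,S_{m,j \bmod N})$.
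It exists because this condition only fixes some entries of column $m-1$ to $b$, and each free entry
together with the $b$ following it in $z(\beta)$ can be written $\qm$.
The template $\tau_j$ has total weight $Z$ and does not use $\star$.

The positive words are, for $i \in [1,p]$,
\[
u_i = \enc(U_i), \qquad
U_i = (a^Hb)^{2N} \cdot \Theta_i[T+N+(N+1)C] \cdot (ba^H)^{2N}.
\]
The negative words are, for $i \in [p+1,m]$,
\[
v_i = E(\star^N a^{NH})\ \sep{a}\ M_i\ \sep{a}\ E(a^{NH} \star^N).
\]
Here $M_m = E(\tau_0 \cdots \tau_{T-1})$, and for $p<i<m$ the word $M_i$ is obtained by removing the
last letter of $\Theta_i[2T-N]$ and applying $\enc$. Finally,
\[
K = \lambda \bigl( 2(2N+NH) + TZ + N-1 \bigr).
\]
The construction takes time $N \cdot (md)^{O(1)}$, and in the ternary setting all words start
with $c$.

\begin{proof}[Proof of Proposition~\ref{prop:reduction}, first item]
Let $\xi_1,\dots,\xi_m$ be a cover. Given $\sigma \in [1,N]$, define
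$n_1,\dots,n_{m-1} \in [0,N-1]$ by the following congruences modulo $N$:
\[
n_i \equiv \xi_i-\xi_m-\sigma C \quad (i \le p),
\qquad
n_i \equiv 2\xi_m-\xi_i \quad (p<i<m).
\]
Their sum $j^*$ is congruent to a constant minus $pC\sigma$.
Since $pC$ is invertible modulo $N$, we can choose $\sigma$ so that $j^* \equiv \xi_m$.

To \emph{sacrifice} $i<m$ is to play the round $z(\beta^g)$ where $g$ is constant equal to $i$.
This table is valid for all $(i',S)$ with $i' \neq i$, and for no $(i,S)$ with $S$ proper.
Let $x_M$ be the following sequence of $T$ rounds, numbered from $0$.
First we sacrifice each $i<m$ exactly $n_i$ times.
Then, as round $j^*$, we play $z(\beta^g)$ for some $g$ such that $t \in S_{g(t),\xi_{g(t)}}$ for all
$t$. This table is valid for all $(i,S_{i,\xi_i})$.
Finally we sacrifice each $i<m$ another $N-n_i$ times.
Since $j^* \equiv \xi_m$, the word $x_M$ is an expansion of $\tau_0 \cdots \tau_{T-1}$.

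Embed $x_M$ greedily in tape $i$, from boundary $\sigma C$ if $i \le p$ and from boundary $0$ if
$p<i<m$. By Lemma~\ref{lem:cell}, round $j^*$ starts at boundary $\sigma C+j^*+n_i$ in the first
case and $2j^*-n_i$ in the second. Both are congruent to $\xi_i$, so the table of this round is
valid for the current cell. Hence $x_M$ advances by exactly $T+N$ cells if $i \le p$, and by exactly
$2T-N$ cells if $p<i<m$.
By~\eqref{eq:enc} and Lemma~\ref{lem:template}, $h(x_M) \not\preceq M_i$ for all $i \in [p+1,m]$.

Let $\sigma'=N+1-\sigma \in [1,N]$, and
\[
x_L = (aab)^{N-\sigma}(bb)^{\sigma}a^{NH},
\qquad
x_R = a^{NH}(bb)^{\sigma'}(aab)^{N-\sigma'} .
\]
The word $w=h(x_Lx_Mx_R)$ has length $K$.
By Lemmas~\ref{lem:glue} and~\ref{lem:template} it is a subword of no $v_i$.

Let $i \le p$. We have $(aab)^{N-\sigma}(bb)^\sigma \preceq (a^Hb)^{N+\sigma}$, and
$(a^Hb)^{N-\sigma}\Theta_i[\sigma C]$ has $NH$ occurrences of $a$.
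So $x_L$ embeds in the part of $U_i$ before boundary $\sigma C$.
Symmetrically, $x_R$ embeds in the last $\sigma'C$ cells followed by $(ba^H)^{2N}$.
This leaves $T+N$ cells in between, in which $x_M$ embeds. Thus $w \preceq u_i$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:reduction}, second item]
Let $w$ be an admissible separating word of length at most $K$.
Let $w_L$ be its shortest prefix which is not a subword of $E(\star^Na^{NH})$, and $w_R$ its shortest
suffix which is not a subword of $E(a^{NH}\star^N)$.
Applying Lemma~\ref{lem:glue} to each $v_i$ shows that they exist and do not overlap, and that
$w=w_Lw_Mw_R$ with $w_M \not\preceq M_i$ for all $i \in [p+1,m]$.
By Lemma~\ref{lem:template} there are $e_L,e_M,e_R \ge 0$ such that
\begin{gather*}
|w_L| = \lambda(2N+NH)+e_L, \qquad |w_R| = \lambda(2N+NH)+e_R,\\
|w_M| = \lambda TZ+e_M .
\end{gather*}
The bound $|w| \le K$ reads
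\begin{equation}\label{eq:budget}
e_L+e_M+e_R \le \lambda(N-1).
\end{equation}

\emph{The two ends.}
Cut $w_L$ as in Lemma~\ref{lem:template}. Let $e'$ be the total excess of the first $N$ pieces and
$e''=e_L-e'$. The first $N$ pieces contain at least $s=\lceil 2N-e'/\lambda \rceil$ occurrences of
$b$, where $1 \le s \le 2N$, and at least $NH-e''$ of the other pieces are equal to $h(a)$.
So $b^sa^{NH-e''} \preceq \pi(w_L)$.

Let $i \le p$ and fix an embedding of $\pi(w)$ in $U_i$, which exists by~\eqref{eq:enc}.
Up to the point where $\pi(w_L)$ ends, the number of occurrences of $a$ in $U_i$ is at least
\[
sH+NH-e'' \ \ge\ 2NH + H(N-e_L/\lambda).
\]
The number $C(N-e_L/\lambda)$ is a positive integer, and cells end with $a$.
Therefore $\pi(w_L)$ uses up the first $C(N-e_L/\lambda)$ cells of $U_i$.
Symmetrically, since cells start with $a$, the word $\pi(w_R)$ uses up the last $C(N-e_R/\lambda)$
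cells. So $\pi(w_M)$ embeds in a window of consecutive cells of tape $i$.
By~\eqref{eq:budget}, the number of cells in this window is
\begin{equation}\label{eq:window}
T+N-C(N-1)+\frac{C}{\lambda}(e_L+e_R)
\ \le\ T+N-\frac{C}{\lambda}e_M
\ \le\ T+N-3mZe_M .
\end{equation}

\emph{The middle.}
Apply Lemma~\ref{lem:template} to $w_M \not\preceq M_m$ and group the pieces according to the
templates $\tau_j$. This gives $w_M=w_0 \cdots w_{T-1}$ with $|w_j|=\lambda Z+e_j$, where
$e_j \ge 0$ and $\sum_j e_j=e_M$.
We call $j$ \emph{exact} if $e_j=0$. In that case $w_j=h(z(\beta))$ for a table $\beta$ valid for
$(m,S_{m,j \bmod N})$.

On each tape $i<m$ we move a marker from boundary to boundary.
It starts at the left end of the window if $i \le p$, and at boundary $0$ otherwise.
For $j=0,\dots,T-1$ it moves as follows.
\begin{itemize}
\item If $j$ is exact, it follows the greedy embedding of the round $\pi(w_j)$ started from the
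marker, as described in Lemma~\ref{lem:cell}.
\item Otherwise, it stays in place if $i \le p$, and advances by $|w_j|$ cells if $i>p$.
\end{itemize}
Compare the marker with the end of the greedy embedding of $\pi(w_0 \cdots w_j)$ from the marker's
initial position. By induction on $j$, the marker is never ahead of it if $i \le p$, and never
behind it if $i>p$. This uses the monotonicity of greedy embeddings, and for $i>p$ the fact that
every cell contains both letters.
So for $i \le p$ the total advance of the marker is at most the bound~\eqref{eq:window}.
For $p<i<m$ it is at least $2T-N$, by~\eqref{eq:enc} and $w_M \not\preceq M_i$.

If marker $i$ advances by $\mu$ cells in a step, we define its \emph{loss} as $\mu-1$ for $i \le p$
and $2-\mu$ for $i>p$. Summing over all markers and all steps, the total loss is at most
\[
p(N-3mZe_M)+(q-1)N \ \le\ T-1-3mZe_M .
\]
In a step $j$ which is not exact, each loss is at least $-|w_j|$, and
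$1 \le |w_j| \le 2Z+e_j \le 3Ze_j$. So the losses of this step sum to at least
\[
-(m-1)|w_j| \ \ge\ 1-m|w_j| \ \ge\ 1-3mZe_j .
\]
If the losses of every exact step summed to at least $1$, the total loss would be at least
$T-3mZe_M$, a contradiction.
By Lemma~\ref{lem:cell}, the loss of a marker in an exact step is $0$ if the table is valid for its
current cell, and $1$ otherwise.
Hence in some exact step the table is valid for one set of each of the $m$ families.
By~\eqref{eq:valid} these sets form a cover.
\end{proof}

Theorem~\ref{thm:subword} follows.

\begin{proof}[Proof of Theorem~\ref{thm:subword}]
We may assume $\varepsilon \le 1$.
In the binary setting, Proposition~\ref{prop:reduction} produces an equivalent instance with
$\ell \le N \cdot d^{O(1)}$, since $m$ is fixed.
An $O(\ell^{m-\varepsilon})$ time algorithm would thus solve $m$-partite set cover in time
$N^{m-\varepsilon} \cdot d^{O(1)}$, and we conclude by Lemma~\ref{lem:cover}.
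\end{proof}

\section{$\LTL(\F,\wedge)$ with few words}
\label{sec:few}

\subsection*{A dynamic programming algorithm}

When $p,q \ge 2$ a minimal formula may need several branches, and~\cite{FL21} only gives an
approximation algorithm. Their approach becomes exact if we also record which negative words remain
to be rejected.

\begin{theorem}\label{thm:algorithm}
There is an algorithm for learning $\LTL(\F,\wedge)$ running in time
$O(3^q \cdot (p+q) \cdot |\Sigma|^2 \cdot (\ell+1)^{p+q})$.
\end{theorem}

\begin{proof}
Let $\bar\imath$ give a position in $[0,\ell]$ for each word, let $x$ be a letter or a dummy symbol,
and let $J$ be a set of negative words.
Consider the suffixes strictly after $\bar\imath$ of the positive words and of the words in $J$.
We define $\Opt(\bar\imath,x,J)$ as the least $\|W\|$ over the separating sets $W$ for these
suffixes in which no word starts with $x$, and as $\infty$ if there is none.
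It is $0$ if $J$ is empty. Otherwise it is the least of the following values:
\begin{itemize}
\item $\Opt(\bar\imath,x,J_1)+\Opt(\bar\imath,x,J_2)$, for a partition of $J$ into non-empty sets
$J_1,J_2$;
\item $1+\Opt(\bar\imath',y,J')$, for a letter $y \neq x$ occurring in all positive suffixes, where
$\bar\imath'$ moves each position to the next $y$ if there is one, and $J'$ consists of the words of
$J$ whose suffix contains $y$.
\end{itemize}
Indeed each value is an upper bound, obtained by taking a union or by prepending $y$.
Conversely, let $W$ be optimal and minimal for inclusion.
If all its words start with the same letter $y$, removing that letter gives the second case.
Otherwise we split $W$ into two non-empty parts with no first letter in common.
We let $J_1$ be the words rejected by the first part and $J_2=J \setminus J_1$.
Both are non-empty by minimality, which gives the first case.

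Each recursive call shrinks $J$ or advances in the positive words, so the table can be filled in the
stated time. By Lemma~\ref{lem:formulas}, the minimal size is read off at most two entries, with all
positions $0$ and $x$ the dummy symbol. In the first, $J$ contains all negative words.
The second applies when the positive words share their first letter, and $J$ contains the negative
words starting with that letter.
\end{proof}

\subsection*{Hardness results}

\begin{theorem}\label{thm:few}
Let $p,q \ge 1$ and $\varepsilon>0$. Unless SETH fails, the $\LTL(\F,\wedge)$ learning problem with
$p$ positive and $q$ negative words over $\set{a,b,c}$ cannot be solved in time
$O(\ell^{p+q-\varepsilon})$.

Moreover, over this alphabet the problem parameterised by the number of words is
$\mathsf{W}[2]$-hard, even with a single positive word.
\end{theorem}

For one word on one side and $n$ words on the other, the statement of~\cite[Theorem 7]{FL21} has the
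term $\ell^n$ while its proof gives $\ell^{n+1}$. Under SETH the latter is the right one.

\begin{proof}
We start from the ternary sample of Proposition~\ref{prop:reduction}, and append a long tail which
makes branching too expensive:
\[
u'_i = u_i\,h(a^K), \qquad v'_i = v_i\,\sep{a}\,E(a^K), \qquad k=9K-1 .
\]
All words start with $c$, so a separating formula of size at most $k$ exists if and only if there is
a separating set $W$ with $\|W\| \le 3K$. We show that this holds if and only if there is a cover.

If there is a cover, let $h(x)$ be given by Proposition~\ref{prop:reduction}.
The word $h(xa^K)$ is non-repeating, has length $3K$, and is a subword of every $u'_i$.
By Lemmas~\ref{lem:glue} and~\ref{lem:template} it is a subword of no $v'_i$.
We take $W=\set{h(xa^K)}$.

Conversely, let $W$ be separating with $\|W\| \le 3K$.
For each $i>p$, some word of $W$ is not a subword of $v'_i$.
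By Lemmas~\ref{lem:glue} and~\ref{lem:template} it can be written $x_iy_i$ with
$x_i \not\preceq v_i$ and $|y_i| \ge 2K$, and so $|x_i| \le K$.
If neither of $x_i$ and $x_j$ were a prefix of the other we would have
$\|W\| \ge |y_i|+|y_j| \ge 4K$.
Hence the longest of these words, say $x_i$, has all the others as prefixes, and is a subword of no
$v_j$. For $j \le p$ we have $x_iy_i \preceq u_j\,h(a^K)$ and $|y_i| \ge |h(a^K)|$, so
$x_i \preceq u_j$.
Thus $x_i$ is an admissible separating word of length at most $K$ for the original sample, and there
is a cover.

The new words have length $N \cdot (md)^{O(1)}$, so the first claim follows from
Lemma~\ref{lem:cover} as before.
For the second claim, deciding whether a family of sets has a cover with at most $m$ members is
$\mathsf{W}[2]$-hard in $m$~(\cite{DF99}). Discarding trivial instances, this is $m$-partite set
cover with $m \ge 2$ equal families. Our reduction with $p=1$ and $q=m-1$ runs in polynomial time
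and outputs $m$ words.
\end{proof}

\section{$\LTL(\F,\wedge)$ with short words}
\label{sec:short}

We turn to the other term of the bound $\min\set{2^\ell,\ell^{2n}}$, and write $n$ for the total
number of words. With a single positive or a single negative word, learning takes time
$2^\ell \cdot (n\ell)^{O(1)}$~(\cite{FL21}).
In general, by Lemma~\ref{lem:formulas} it is enough to try all sets of subwords of one positive
word, which takes time $2^{2^{O(\ell)}} \cdot n^{O(1)}$.

\subsection*{Hardness results}

\begin{theorem}\label{thm:short}
The $\LTL(\F,\wedge)$ learning problem over $\set{a,b,c}$ with two positive words is $\NP$-hard,
even when $\ell=O(\log n)$. Unless ETH fails, it cannot be solved in time
$2^{2^{o(\ell)}} \cdot n^{O(1)}$.
\end{theorem}

As in~\cite{CPP16}, the doubly exponential bound comes from a reduction whose parameter is
logarithmic. We reduce from vertex cover in triangle-free graphs, which is
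$\NP$-hard~(\cite{Pol74}).

We need a lemma showing that negative words can describe subcubes. We work in the ternary setting.
A word $x \in \set{a,b}^L$ \emph{matches} $\rho \in \set{a,b,\diamond}^L$ if they agree wherever
$\rho$ is not $\diamond$. We set $\Gamma(\diamond)=caba$ and
\[
v(\rho) = \Gamma(\rho_1)\,abac\,\Gamma(\rho_2)\,abac \cdots abac\,\Gamma(\rho_L).
\]

\begin{lemma}\label{lem:cube}
Let $L \ge 1$, and let $w$ be a non-repeating common subword of $(abc)^L$ and $(bac)^L$ which does
not start with $c$. Then $w \not\preceq v(\rho)$ if and only if $w=h(x)$ for some $x$ matching $\rho$.
\end{lemma}

\begin{proof}
Among the non-repeating words of length at most $2$, the word $\Gamma(\rho_r)$ misses exactly the
words $yc$ where the letter $y \in \set{a,b}$ matches $\rho_r$.
The implication from right to left thus follows from Lemma~\ref{lem:glue}.

We prove the converse by induction on $L$.
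For $L=1$ the word $w$ has length at most $2$, and the claim is the remark above.
Let $L \ge 2$ and $w \not\preceq v(\rho)$. Then $w=zw'$ with $|z|=2$.
The word $z$ differs from $ab$ or from $ba$, so $w'$ is a subword of $(abc)^{L-1}$ or of
$(bac)^{L-1}$. In both cases $w' \preceq (abac)^{L-1}$.
It follows that $z \not\preceq \Gamma(\rho_1)$, so $z=yc$ with $y$ matching $\rho_1$.
Now $w'$ does not start with $c$ and is a common subword of $(abc)^{L-1}$ and $(bac)^{L-1}$.
Since $z \preceq abac$, we have $w' \not\preceq v(\rho_2 \cdots \rho_L)$, and the induction
hypothesis applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:short}]
Consider a triangle-free graph with $\nu$ vertices.
We label its vertices by words in $\set{a,b}^D$, with $1 \le D = O(\log \nu)$, so that for any two
disjoint edges there is a position where both ends of one edge have $a$ and both ends of the other
have $b$. (This is a separating system as in~\cite{FGU69}.)
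A uniformly random position handles a given pair of disjoint edges with probability $1/8$.
By the method of conditional expectations we can find in polynomial time a position handling at
least an eighth of the remaining pairs. There are at most $\nu^4$ pairs, so $O(\log \nu)$ positions
suffice.

For an edge $e$, let $\rho_e \in \set{a,b,\diamond}^D$ have the common letter where the labels of
its ends agree, and $\diamond$ elsewhere.
We say that $X \subseteq \set{a,b}^D$ is \emph{piercing} if every $\rho_e$ is matched by a word
of $X$. The labels of a vertex cover form a piercing set.
Conversely, the edges $e$ such that a given word matches $\rho_e$ pairwise intersect, so they share
a vertex because there are no triangles.
Hence the least size of a piercing set is the least size of a vertex cover.

The positive words are $c(abc)^{D+1}$ and $c(bac)^{D+1}$.
The negative words are $c\,v(\rho_e a)$ for each edge $e$, and $c\,v(xb)$ for each
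$x \in \set{a,b}^D$. Thus $2^D \le n \le \nu^{O(1)}$ and $\ell=O(D)=O(\log n)$.

In a separating set we may assume that no word starts with $c$, and we may drop the words which are
subwords of all negative words.
By Lemma~\ref{lem:cube}, what remains has the form
\[
W = \set{h(xb) : x \in \set{a,b}^D} \cup \set{h(xa) : x \in X}
\]
with $X$ piercing, and every such set is separating.
The first part has $6 \cdot 2^D-4$ non-empty prefixes, and each $x \in X$ adds exactly two.
So the graph has a vertex cover of size at most $\kappa$ if and only if there is a separating
formula of size at most $3(6 \cdot 2^D-4+2\kappa)-1$.

This proves $\NP$-hardness. Since $\ell=O(\log \nu)$, an algorithm running in time
$2^{2^{o(\ell)}} \cdot n^{O(1)}$ would solve an $\NP$-hard problem in time $2^{\nu^{o(1)}}$,
contradicting ETH.
\end{proof}

\section{Other fragments and open problems}
\label{sec:conclusions}

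Two arguments of~\cite{FL21} carry our bounds to other fragments.
With a single positive word, disjunctions can be removed from a separating formula without
increasing its size~\cite[Lemma 7]{FL21}, so Theorem~\ref{thm:few} with $p=1$ also holds for
$\LTL(\F,\wedge,\vee)$.
By duality, Theorems~\ref{thm:algorithm}, \ref{thm:few}, and~\ref{thm:short} hold for
$\LTL(\G,\vee)$, where $\G$ is the globally operator, when the atomic formulas are the negated
letters and the roles of positive and negative words are exchanged.

\vskip1em
Our lower bounds concern exact learning, and the reduction of Section~\ref{sec:subword} does not
create a constant factor gap.

\begin{open}
Is there a constant factor approximation algorithm for learning $\LTL(\F,\wedge)$ from one positive
and one negative word running in time $O(\ell^{2-\varepsilon})$ for some $\varepsilon>0$?
\end{open}

With several positive words, a disjunction lets each of them follow its own letters along one branch
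of the formula, which our analysis does not cover.

\begin{open}
Does the lower bound of Theorem~\ref{thm:few} hold for $\LTL(\F,\wedge,\vee)$ when $p \ge 2$?
\end{open}

\end{document}
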